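# RULES OF THUMB WITH TIED STRENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which decision functions a classifier system can learn when rules of thumb may tie in the limit. Lettau and Uhlig (1995) characterized the outcomes in which the limiting strengths are strictly ordered. We remove that restriction for runs in which the strengths converge and behavior settles on a deterministic decision function. In a finite dynamic program with positive transition probabilities, and for almost every utility function, the learnable outcomes are exactly the solutions of a finite system with one linear inequality for each group of active rules. Any number of rules may tie. The characterization holds whenever the cooling sequence satisfies $\gamma_t\log t\to0$, and otherwise there is almost surely no such run. In a robust example the optimal decision function is learnable through a tie but through no strict ordering. For ties that sustain randomization between different actions we give a partial result, which decides both regions of nontrivial randomization in the example of Lettau and Uhlig.

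JEL Classification: C61, C63, D83

## 1 Introduction

An agent who cannot solve a dynamic program may still keep score of a few rules of thumb and follow the best one that applies. Lettau and Uhlig (1995, 1999) modeled such an agent as a classifier system in the sense of Holland (1986). Their Theorem 1 identifies the possible limits of the scores, called strengths, provided these limits are all distinct. They also showed that this proviso excludes more than knife-edge cases. In this paper we drop it. For almost every utility function we characterize all outcomes in which the strengths converge and behavior settles on a deterministic decision function, however many rules tie and however their domains overlap.

The intuition is as follows. Suppose two rules recommend the same action in a recession, and each also applies in some good state of its own. Whichever rule is ahead is used in the recession and loses strength, until the other overtakes it. Neither can stay ahead, so the two share one strength forever. With many rules the corresponding test concerns groups. Give a group of tied rules a slight lead, so that it is used wherever one of its members is among the leaders. The tie can last only if no group gains strength on average from such a lead. We show that this condition, together with one accounting identity, characterizes the outcomes once redundant rules are set aside.

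Several recent papers study closely related learning schemes. The valuation equilibria of Jehiel and Samet (2007) allow ties, and their consistency requirement is weaker than our group condition (see section 5). Jehiel and Satpathy (2026) and, for Markov decision problems, Satpathy (2026) obtain convergence, nonconvergence and cycling results under logit choice with visit-count step sizes. They hold the logit sensitivity fixed during learning, so their mean dynamics are smooth, and ties arise in a subsequent limit. Gopalan and Thoppe (2022) use differential inclusions to show that limits of $\epsilon$-greedy linear Q-learning are projected Bellman fixed points. These papers do not give a necessary and sufficient condition for tied limits under strictly greedy choice. Conditions indexed by subsets are familiar from queues with restricted routing (Foss and Chernova, 1998), where all arrivals push in the same direction. Here the increments have both signs.

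The main difficulty is necessity. Results on the avoidance of unstable points, such as Pemantle (1990) or, for nonsmooth problems, Bianchi, Hachem and Schechtman (2021), need sufficiently rich noise. Nonsmooth stochastic algorithms can in fact be trapped at points that are not locally optimal (Li, 2026; Li and Hu, 2026). A classifier system has no exploration and updates only the current winner. We show by an explicit combinatorial strategy that the random order of the states is nevertheless enough to break every tie that fails the test.

Sections 2 and 3 set up the model. Section 4 states the main theorem and section 5 gives examples. Section 6 turns to ties between rules that disagree, where our results are partial. Section 7 concludes, and the appendices contain the longer proofs.

## 2 Dynamic Programming

There are finite sets $\mathcal S$ of $n\ge2$ states and $\mathcal A$ of actions, utilities $u(s,a)$, a discount factor $0<\beta<1$, and transition probabilities $\pi_{s,a}(s')\ge\underline\pi>0$. A decision function is a map $h:\mathcal S\to\mathcal A$. When $h$ is understood, $P$ denotes its transition matrix, $\mu$ the invariant distribution of $P$, and $u_h(s)=u(s,h(s))$. The value function of $h$ is $v_h=(I-\beta P)^{-1}u_h$.

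Given $h$ and any $V\in\mathbf R^{\mathcal S}$, define
$$d(s,s')=u_h(s)+\beta V(s')-V(s),\qquad c_s=\mu(s)\sum_{s'}P(s,s')\,d(s,s').\tag{1}$$
Thus $c_s$ is the average surprise in state $s$, weighted by the frequency of $s$. The next fact is standard for temporal difference learning with aggregated states; see Tsitsiklis and Van Roy (1997).

**PROPOSITION 1** *For each $h$ and each partition $\mathcal P$ of $\mathcal S$ there is exactly one $V$ that is constant on the cells and satisfies $\sum_{s\in C}c_s=0$ for every cell $C$. It is*
$$V^{h,\mathcal P}=(I-\beta EP)^{-1}Eu_h,$$
*where $E$ is conditional expectation given $\mathcal P$ under $\mu$.*

PROOF: The requirements are equivalent to $V=E(u_h+\beta PV)$, and $EP$ is a stochastic matrix. •

Call $u$ *generic* if the following hold for every $h$, every $\mathcal P$ and every cell $C$, with $V=V^{h,\mathcal P}$ in (1).

- **(G1)** $\sum_{s\in C'}c_s\ne0$ for every nonempty proper subset $C'$ of $C$.
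- **(G2)** If $|C|\ge3$ and $s_1\neq s_2$ lie in $C$, then $d(s_1,s_1')$ and $d(s_2,s_2')$ are linearly independent over the rationals for all states $s_1',s_2'$.
- **(G3)** $u(s,a)\ne(1-\beta)V(s)$ for all $s$ and $a$.

**PROPOSITION 2** *The nongeneric utility functions lie in a countable union of hyperplanes, and so have Lebesgue measure zero.*

PROOF: Each failure is the vanishing of one of countably many linear forms in $u$. We check that none of these forms is identically zero.

Add to $u_h$ a function $g$ with $Eg=0$. This leaves $V$ unchanged and adds $g(s)$ to $d(s,s')$. We can choose $g$ with $\sum_{C'}\mu(s)g(s)\ne0$, which handles (G1). If $|C|\ge3$ we can prescribe $g(s_1)$ and $g(s_2)$ freely, which handles (G2). For (G3), the Neumann series shows that $V(s)$ puts positive weight on every $u_h(s')$, including those with $s'\ne s$. •

## 3 Classifier System Learning

There are $K$ rules. Rule $k$ applies on a nonempty set $D_k\subseteq\mathcal S$, where it prescribes the action $r_k(s)$. The sets $D_k$ cover $\mathcal S$. For a strength vector $\theta\in\mathbf R^K$ let
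$$V_\theta(s)=\max\{\theta_k:s\in D_k\},\qquad W_\theta(s)=\{k:s\in D_k,\ \theta_k=V_\theta(s)\}.$$
The members of $W_\theta(s)$ are the *winners* in state $s$. A rule is *active* if it is a winner in some state, and $J_\theta$ is the set of active rules.

At date $t$ a rule $k_t\in W_{\theta_t}(s_t)$ is selected. Ties may be broken in any way that depends on the past and on independent randomization. The agent takes the action $a_t=r_{k_t}(s_t)$, the state $s_{t+1}$ is drawn from $\pi_{s_t,a_t}$, and the bucket brigade sets
$$\theta_{t+1}=\theta_t+\gamma_t\big[u(s_t,a_t)+\beta V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)\big]\mathbf e_{k_t}.\tag{2}$$
Up to the indexing of $\gamma_t$, this is the scheme of Lettau and Uhlig. An initial condition consists of a starting date, a state and a strength vector.

Throughout, the cooling sequence is positive and nonincreasing, with $\gamma_t\to0$ and $\sum\gamma_t=\infty$. We will see that the relevant further condition is
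$$\gamma_t\log t\to0.\tag{3}$$
Lettau and Uhlig assume $\sum\gamma_t^p<\infty$ for some $p\geq2$. This implies $\gamma_t=O(t^{-1/p})$ and hence (3).

We use the following consequence of summation by parts several times.

**(Av)** If the ordinary averages of a sequence have lower limit at least $a$, then so do its averages with any positive nonincreasing weights of infinite sum.

## 4 Asymptotic Behavior

A run of (2) *learns* the pair $(h,\theta_\infty)$ if $\theta_t\to\theta_\infty$ and the fraction of dates with $a_t\ne h(s_t)$ tends to zero. Infinitely many departures from $h$ are allowed, and the choice among rules need not settle down.

**PROPOSITION 3** *For every $u$, almost surely, if a run learns $(h,\theta_\infty)$, then $V_{\theta_\infty}=V^{h,\mathcal P}$, where $\mathcal P$ is the partition into level sets of $V_{\theta_\infty}$.*

PROOF: By the strong law for bounded martingale differences, every limit point $q$ of the empirical distribution of $(s_t,s_{t+1})$ satisfies $q(s,s')=q(s)P(s,s')$. Its two marginals agree, so $q(s,s')=\mu(s)P(s,s')$.

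Let $C$ be a level set and $R=\bigcup_{s\in C}W_{\theta_\infty}(s)$. For large $t$ we have $k_t\in W_{\theta_\infty}(s_t)$, and so $k_t\in R$ exactly when $s_t\in C$. By (2) and (Av), the ratio of $\sum_{k\in R}\theta_{t,k}$ to $\sum_{j<t}\gamma_j$ tends to $\sum_{s\in C}c_s$. The numerator is bounded, so this limit is zero. Now apply Proposition 1. •

Proposition 3 does not say which ties can persist. Given $h$ and $\theta$, compute $c_s$ from (1) with $V=V_\theta$. For a group $T\subseteq J_\theta$ put
$$f(T)=\sum_{s:\,W_\theta(s)\cap T\ne\emptyset}c_s.\tag{4}$$
This is the rate at which the group gains strength when it wins all its ties with outsiders. We call $(h,\theta)$ a *candidate* if it satisfies three conditions.

- **(C1) Agreement.** $r_k(s)=h(s)$ for all $s$ and all $k\in W_\theta(s)$.
- **(C2) No redundancy.** Every active rule is the only winner in some state.
- **(C3) Group condition.** $f(T)\le0$ for all $T\subseteq J_\theta$, and $f(J_\theta)=0$.

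**THEOREM 1**

*(i) Let $u$ be arbitrary, assume (3), and let $(h,\theta^*)$ be a candidate. There is $\rho>0$ with the following property. Start at date $t_0$, in any state, from a vector within $\rho$ of $\theta^*$ that equals $\theta^*$ outside $J_{\theta^*}$. Then, with probability tending to one as $t_0\to\infty$, we have $\theta_t\to\theta^*$ and $a_t=h(s_t)$ at every date.*

*(ii) Let $u$ be generic. From any initial condition, almost surely, if the run learns $(h,\theta_\infty)$, then there is a candidate $(h,\theta^*)$ with $\theta^*\le\theta_\infty$ and $V_{\theta^*}=V_{\theta_\infty}$.*

*(iii) Let $u$ be generic and suppose that (3) fails. From any initial condition, almost surely, the run learns no pair at all.*

The proof is in Appendix A. In part (ii), $\theta^*$ and $\theta_\infty$ agree on every rule that is active under $\theta^*$. Passing to $\theta^*$ only lowers the strengths of rules that are not needed.

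**COROLLARY 1** *Let $u$ be generic and assume (3). The decision function $h$ is learned, together with limiting winning strengths $V$, with positive probability from some initial condition if and only if $V=V_\theta$ for some candidate $(h,\theta)$.*

The test is finite. One chooses $h$ and a partition, solves the linear system of Proposition 1, and looks for rules that cover each level set and satisfy (C1)–(C3). The answer depends neither on the tie-breaking procedure nor on the cooling sequence, as long as (3) holds. Moreover, $f(J_\theta)=0$ gives $\sum_s\mu(s)V_\theta(s)=\sum_s\mu(s)v_h(s)$, so the winning strengths are correct on average.

Theorem 1 of Lettau and Uhlig is the case of distinct entries. There each state has one winner, (C1) defines $h$, and (C2) is automatic. Condition (C3) reduces to $f(\{k\})=0$ for each active $k$, which is their equation (10). Part (i) and Proposition 3 then give the two directions of their theorem, for every $u$.

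Some restriction on $u$ is unavoidable in part (ii). Let $u\equiv0$, start from zero strengths, and take two rules that apply everywhere and prescribe different constant actions. The strengths never move, so state-dependent tie-breaking produces a nonconstant decision function. But by (C2) a candidate has just one active rule.

## 5 Examples

Let the states be $0,1,\dots,m$ with $m\ge2$, drawn independently from $\mu$ regardless of the action. There are two actions, with $u_s:=u(s,1)>u(s,2)$, so the optimal decision function is $h^*\equiv1$. For $1\le k\le m$, rule $k$ applies in states $0$ and $k$ and prescribes action 1. Rule $m+1$ applies everywhere and prescribes action 2.

Put $\bar u=\sum_s\mu(s)u_s$. Let $\theta^*$ give strength $\bar u/(1-\beta)$ to rules $1,\dots,m$ and a lower strength to rule $m+1$. Then $c_s=\mu(s)(u_s-\bar u)$, and for nonempty $T\subseteq\{1,\dots,m\}$,
$$f(T)=-\sum_{1\le k\le m,\ k\notin T}c_k.$$

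**Case I: $u_k>\bar u$ for all $k\ge1$.** State 0 is a recession. The pair $(h^*,\theta^*)$ is a candidate, so under (3) the optimal decision function can be learned through an $m$-way tie.

No strict ordering delivers $h^*$. If rule $k$ won state 0 outright, its strength would be the mean of $u_s$ over $\{0,k\}$ plus a continuation term common to all rules. That mean is below $\bar u$. Any other rule $l\le m$ would have strength $u_l>\bar u$ plus the same term, and so would beat rule $k$. These conclusions rest on strict inequalities and survive small changes in utilities and transition probabilities.

**Case II: $u_k<\bar u$ for all $k\ge1$.** Giving state 0 to rule $k$ with probability $-c_k/c_0$ makes every active rule's expected increment zero. Thus $\theta^*$ passes the consistency test of a valuation equilibrium. But $f(\{k\})>0$, and rule $k$ cannot be dropped because it is the only winner in state $k$. For generic $u$, convergence to $\theta^*$ therefore has probability zero.

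**Case III: groups matter.** Let $m=3$ and let $(c_1,c_2,c_3)$ be close to $(2,2,-1)$. Every single rule has $f(\{k\})<0$, but $f(\{1,2\})>0$. For generic $u$ the tie is again not a limit, although no rule gains from leading alone.

## 6 Ties between Rules That Disagree

Theorem 1 does not cover runs in which the agent keeps randomizing between different actions. We have no general characterization of those. This section treats one disputed state, by the sliding construction of Filippov (1988). It does not require positive transition probabilities.

Suppose $\theta^*$ has a single winner in every state except $s^\circ$, where the winners are rules 1 and 2. Let $k^i(s)$ be the assignment of rules to states that gives $s^\circ$ to rule $i$. Assume that both resulting chains $P_i$ are irreducible, with invariant distributions $\mu_i$. Define
$$\phi^i(\theta)=\sum_s\mu_i(s)\Big[u(s,r_{k^i(s)}(s))+\beta\sum_{s'}P_i(s,s')\theta_{k^i(s')}-\theta_{k^i(s)}\Big]\mathbf e_{k^i(s)},$$
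$$g_i=\phi^i_1-\phi^i_2,\qquad G=\frac{g_2\phi^1-g_1\phi^2}{g_2-g_1}.$$

**PROPOSITION 4** *(a) Assume (3), $g_1(\theta^*)<0<g_2(\theta^*)$ and $G(\theta^*)=0$. Assume also that the derivative of $G$ at $\theta^*$, taken in the active coordinates along $\{\theta_1=\theta_2\}$, has only eigenvalues with negative real part. Then, starting from $\theta^*$ at date $t_0$, we have $\theta_t\to\theta^*$ with probability tending to one as $t_0\to\infty$.*

*(b) If $g_1(\theta^*)>0>g_2(\theta^*)$, then $\theta_t\to\theta^*$ has probability zero from every initial condition.*

PROOF: (a) A stationary distribution that randomizes only at $s^\circ$ is a mixture of the two pure ones, as one sees by splitting it into excursions from $s^\circ$. So near $\theta^*$ the set $F(\theta)$ of Appendix B is $\{\phi^1(\theta)\}$ if $\theta_1>\theta_2$, is $\{\phi^2(\theta)\}$ if $\theta_1<\theta_2$, and is the segment between them otherwise. A solution starting at a small distance $r$ from $\theta^*$ reaches $\{\theta_1=\theta_2\}$ in time $O(r)$. It then stays there and follows $G$. Hence Theorem 2 of Appendix B applies.

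(b) Suppose $\theta_t\to\theta^*$. Let $i_t$ be the rule used at the latest visit to $s^\circ$ up to date $t$. Let $\sigma_t=1$ if $i_t=1$ and $\sigma_t=-1$ otherwise, and put $Y_t=\theta_{t,1}-\theta_{t,2}$.

Take a limit point of the empirical distribution of $(i_t,s_t)$. The label changes only on arrival at $s^\circ$. By the martingale strong law, the part with label $i$ therefore satisfies the invariance equations of $P_i$ at all states other than $s^\circ$. Summing these equations gives the one at $s^\circ$, so this part is a multiple of $\mu_i$. Hence $s^\circ$ recurs, and the averages of $\sigma_t(Y_{t+1}-Y_t)/\gamma_t$ have lower limit at least $\min\{g_1(\theta^*),-g_2(\theta^*)\}>0$. By (Av), $\sum_t\sigma_t(Y_{t+1}-Y_t)=\infty$.

At a visit to $s^\circ$ we have $|Y_t|=\sigma_tY_t$. So between two visits $|Y_t|$ grows by at least the corresponding part of this sum, and $Y_t$ is unbounded, a contradiction. •

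Consider the example in section 5 of Lettau and Uhlig (1995). Action 1 leads to a uniform draw from three states, and action 2 leads to state 2. Rule 1 prescribes action 1 in states 1 and 3. Rule 2 prescribes action 2 in state 1 and action 1 in state 2. The utilities are $u(1,1)=u(3,1)=p$, $u(1,2)=q$ and $u(2,1)=0$. They propose, heuristically, a limit with common strength $p/(1-\beta)$, with nontrivial randomization in the two regions $q<3p<0$ and $q>3p>0$.

At $\theta=(z,z)$, with $w=(1-\beta)z$,
$$\phi^1=\Big(\frac{2(p-w)}3,\,-\frac w3\Big),\qquad\phi^2=\Big(\frac{p-w}4,\,\frac{q-3w}4\Big).$$
At $w=p$ this gives $g_1=p/3$ and $g_2=(3p-q)/4$. In the first region $g_1<0<g_2$, and near $w=p$ both coordinates of $G$ equal $p-w$ times a smooth positive function. So under (3) the proposed tie is a limit there. In the second region part (b) applies, and it is almost surely not a limit.

## 7 Conclusion

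For almost every utility function, we have characterized the deterministic decision functions that a classifier system can learn with convergent strengths, without any restriction on ties. The equations of Lettau and Uhlig become inequalities indexed by groups of rules, and $\gamma_t\log t\to0$ is the exact requirement on cooling. Ties can make the optimal decision function learnable when no strict ordering does. Runs whose strengths do not converge, and randomized limits beyond Proposition 4, are not characterized here.

# Appendix

## A Proof of Theorem 1

### A.1 Part (i)

We verify the hypothesis of Theorem 2 in Appendix B. Let $J=J_{\theta^*}$, and let $x=\theta-\theta^*$ be small and supported on $J$. Then $W_\theta(s)\subseteq W_{\theta^*}(s)$ for all $s$, and
$$y(s):=V_\theta(s)-V_{\theta^*}(s)=\max\{x_k:k\in W_{\theta^*}(s)\}.$$
By (C1), every distribution $m$ in the definition of $F(\theta)$ has state marginal $\mu$. Also $x_k=y(s)$ whenever $m(s,k)>0$. So for $v\in F(\theta)$,
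$$x\cdot v=\sum_sc_sy(s)+\sum_s\mu(s)y(s)\big(\beta Py(s)-y(s)\big).$$
With $\underline x=\min_{k\in J}x_k$, the first sum equals
$$\underline x\,f(J)+\int_{\underline x}^\infty f(\{k\in J:x_k>r\})\,dr,$$
which is at most zero by (C3). Since $P$ is a contraction on $L^2(\mu)$, the second sum is at most $-(1-\beta)\sum_s\mu(s)y(s)^2$. By (C2), each $x_k$ with $k\in J$ equals $y(s)$ in a state of its own. Hence
$$x\cdot v\le-(1-\beta)\min_s\mu(s)\,|x|^2.$$
Since $v$ is supported on $J$, solutions starting near $\theta^*$ converge to it exponentially. Theorem 2 and (C1) give part (i). •

### A.2 Part (ii): reduction to one level set

Suppose a run learns $(h,\theta_\infty)$ and put $V=V_{\theta_\infty}$. By Proposition 3, $V=V^{h,\mathcal P}$ for the partition $\mathcal P$ into its level sets. Let $C$ be a level set, with value $z$, and let $R=\bigcup_{s\in C}W_{\theta_\infty}(s)$. For $T\subseteq R$, formula (4) reads
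$$f(T)=\sum\Big\{c_s:s\in C\cap\textstyle\bigcup_{k\in T}D_k\Big\}.$$
Call $J\subseteq R$ a *pool* if its domains cover $C$, its rules prescribe $h$ wherever they apply in $C$, and $f(T)\le0$ for all $T\subseteq J$.

Suppose every level set has a pool. Choose a minimal one for each, and lower the strengths of all remaining rules by one. The resulting vector $\theta^*$ has $V_{\theta^*}=V$, and its winners in $C$ are the applicable members of the chosen pool. Thus (C1) holds. Any subset of a pool that covers $C$ is a pool, so minimality gives (C2). Summing over level sets gives (C3).

There are finitely many possible tuples $(h,V,C,R)$. We therefore fix one **in which $R$ contains no pool**, and show that it occurs with probability zero.

For $x\in\mathbf R^R$ and $s\in C$ define
$$y_x(s)=\max\{x_k:k\in R,\ s\in D_k\},\qquad\Phi(x)=\sum_{s\in C}c_sy_x(s),$$
and let $\operatorname{osc}(x)=\max_Cy_x-\min_Cy_x$. Put $Q=1+\max|d|$ and $L=1+\sum_C|c_s|$. Since $\sum_Cc_s=0$, the function $\Phi$ is unchanged by adding a constant to all coordinates, and $|\Phi|\le L\operatorname{osc}$. It is also positively homogeneous and $L$-Lipschitz in the maximum norm.

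A *walk* of length $\ell$ is a sequence $(s_j,X_j)_{j\le\ell}$ in $\mathcal S\times\mathbf R^R$ such that $X_{j+1}=X_j$ if $s_j\notin C$, and otherwise
$$X_{j+1}=X_j+\big(d(s_j,s_{j+1})+\epsilon_j\big)\mathbf e_{k_j},$$
where $k_j$ attains the maximum defining $y_{X_j}(s_j)$. Its *error* is $\sum|\epsilon_j|$. A *deviation* is an index $j$ with $s_j\in C$ and $r_{k_j}(s_j)\ne h(s_j)$. In a *random walk*, $(s_0,X_0)$ is given, the sequence is adapted, and $s_{j+1}$ has conditional law $P(s_j,\cdot)$ given the past, including $k_j$.

### A.3 The function $\Phi$ tends to increase

Call a walk of length $\ell$ *$\zeta$-typical* if
$$\Big|\sum_{i<j}1\{s_i=s\}\,d(s_i,s_{i+1})-jc_s\Big|\le\zeta\ell\qquad\text{for all }j\le\ell,\ s\in C.$$
By the ergodic theorem, for every $\zeta>0$, almost surely all sufficiently long initial segments of the chain $P$ have this property.

**LEMMA 1** *There is $\kappa>0$ such that for every $\alpha\in(0,Q]$ there is $\zeta>0$ with the following property. Every $\zeta$-typical walk of length $\ell\ge1/\zeta$ and error at most one satisfies*
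$$\Phi(X_\ell)-\Phi(X_0)\ge\kappa\,\#\{j<\ell:\operatorname{osc}(X_j)\ge\alpha\ell\}-\alpha\ell.\tag{5}$$

The proof uses the chain rule along Lipschitz paths, as in Bolte and Pauwels (2021).

PROOF: By (G1), there is $c>0$ with $|\sum_{C'}c_s|\ge c$ for all nonempty proper $C'\subset C$. Put $\kappa=c^2/K$. Suppose (5) fails for some $\alpha$ along a sequence of walks with $\zeta\to0$.

No coordinate moves by more than $Q\ell$. Sort the coordinates of $X_0$ and shrink each gap larger than $3Q\ell$ to $3Q\ell$. This changes neither the winners nor either side of (5). After a translation, $X_0/\ell$ is therefore bounded.

Let $\psi_{s,k}(\tau)$ be $1/\ell$ times the total increment received by rule $k$ in state $s$ before time $\tau\ell$. Along a subsequence, $X_{\lfloor\tau\ell\rfloor}/\ell$ and these functions converge uniformly on $[0,1]$ to Lipschitz limits $x(\tau)$ and $\psi_{s,k}(\tau)$. Almost everywhere,
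$$\dot x_k=\sum_s\dot\psi_{s,k},\qquad\sum_k\dot\psi_{s,k}=c_s,$$
and $\dot\psi_{s,k}=0$ unless $k$ attains $y_x(s)$. If $k$ does attain it, the nonnegative function $y_x(s)-x_k$ vanishes at $\tau$, so $\dot y_x(s)=\dot x_k$ whenever both derivatives exist. Therefore
$$|\dot x|^2=\sum_{s,k}\dot\psi_{s,k}\,\dot x_k=\sum_sc_s\,\dot y_x(s)=\frac{d}{d\tau}\Phi(x).$$

When $\operatorname{osc}(x)>0$, let $C'$ be the set where $y_x$ is largest, and let $T$ be the set of its winners. These rules win nowhere else in $C$, so $\sum_{k\in T}\dot x_k=\sum_{C'}c_s$. This gives $|\dot x|^2\ge\kappa$. Hence $\Phi(x(1))-\Phi(x(0))$ is at least $\kappa$ times the measure of $\{\tau:\operatorname{osc}(x(\tau))>0\}$. By uniform convergence, (5) holds far enough along the subsequence, a contradiction. •

### A.4 Breaking a tie

**LEMMA 2** *For all $M,b>0$ there are $N_0$ and $\eta\in(0,1]$ with the following property. A random walk of length at least $N_0$, with error at most $\eta$ and $\operatorname{osc}(X_0)\le M$, has a deviation or reaches $\Phi\ge b$ within $N_0$ steps with probability at least $\underline\pi^{N_0}$.*

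PROOF: For each $s\in C$ choose a state $s^+$ such that $d_s:=d(s,s^+)$ has the sign of $c_s$. If $c_s=0$, choose it arbitrarily. We first win a deterministic game, and then let the chain imitate the winning strategy.

Let $J\subseteq R$ cover $C$. A position is a vector $x\in\mathbf R^J$, and $y_x$ and $\Phi$ are computed from $J$ alone. At each move we name a state $s\in C$. An opponent selects a rule $k$ attaining $y_x(s)$, and $d_s$ is added to $x_k$. We win if $r_k(s)\ne h(s)$ or if $\Phi(x)>b$.

**Claim.** *From every position we can force a win in finitely many moves.*

If $|C|=1$, a rule prescribing $h$ would by itself be a pool, so the first move wins.

If $|C|=2$, then by (G1) $C=\{s_1,s_2\}$ with $c_{s_1}>0>c_{s_2}$. Name $s_1$ repeatedly. The first rule $j$ selected rises without bound. If $s_2\notin D_j$, then $\Phi\to\infty$. Otherwise $\{j\}$ covers $C$ and is not a pool, so $j$ departs from $h$ in $s_1$ or $s_2$. In the first case we have already won. In the second, name $s_2$ once $j$ is strictly highest.

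Now let $|C|\ge3$. By (G1), every state of $C$ is *positive* or *negative*, according to the sign of $c_s$. List the negative states in a fixed order. Let $Z$ be the set of rules in $J$ that apply in none of them. For $k\in J\setminus Z$ let $w_k=-d_s>0$, where $s$ is the first negative state in $D_k$, and let $w=\max w_k$. We use two maneuvers.

*A sweep to level $\lambda$* is available when no rule of $Z$ is above $\lambda$. Go through the negative states in order, naming each for as long as some rule applicable there is above $\lambda$. Rules at or below $\lambda$ do not move. Any other rule $k$ moves only in its first negative state. Whatever the opponent does, it is lowered by a multiple of $w_k$ into $(\lambda-w_k,\lambda]$.

*A lift of $k$ at a positive state $s\in D_k$* is available when no rule of $Z$ is above $\lambda:=x_k$. Sweep to $\lambda$ and name $s$. If the opponent selects a rule $j\notin Z\cup\{k\}$, repeat. Such a rule was at $\lambda$, and the next sweep leaves it at $\lambda+d_s-iw_j$ for an integer $i$. By (G2) this differs from $\lambda$. So $j$ is then strictly below $k$ and is not selected again during the lift. Within $K$ rounds the opponent must select a rule in $Z\cup\{k\}$, which becomes strictly highest. A lift raises each rule at most once and lowers $\min_jx_j$ by at most $w$.

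If $Z\ne\emptyset$, lift a highest member of $Z$ at one of its states $s\in C$. Some $j\in Z$ becomes strictly highest. Naming $s$ repeatedly sends $x_j$ to infinity, and $\Phi$ with it, because all states in $C\cap D_j$ are positive. So assume $Z=\emptyset$.

Suppose some $k\in J$ has $r_k(s)\ne h(s)$ in a state $s\in C\cap D_k$. If $s$ is positive, lift $k$ at $s$. If $s$ is negative, name it repeatedly. Its winners keep falling, so $k$ is eventually selected. Either way we win.

Otherwise, since $J$ is not a pool, some $T\subseteq J$ has $f(T)>0$. Take $T$ minimal. For $k\in T$ we have $f(T)-f(T\setminus\{k\})>0$. So there is a positive state $s_k$ in which $k$ is the only applicable member of $T$.

Let $x$ be the current position. Let $\Lambda$ be the set of numbers $x_j+\sum_si_sd_s$, where $j\in J$, the $i_s$ are nonnegative integers, and their sum over positive states is at most $K$. This set meets every bounded interval in finitely many points. Choose $\lambda<\min_jx_j-Kw$ and $0<\epsilon<\min_jw_j$ such that $[\lambda-\epsilon,\lambda]$ misses $\Lambda$.

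For each $k\in T$ in turn, lift $k$ at $s_k$, and continue to name $s_k$ until
$$x_k\in(\lambda-\epsilon,\lambda)+w_k\mathbf Z.\tag{6}$$
This is possible because $d_{s_k}/w_k$ is irrational by (G2). Later lifts preserve (6): rule $k$ does not apply in the positive states they name, and sweeps move it by multiples of $w_k$. Rules outside $T$ are raised at most $K$ times each, so they stay in $\Lambda$. All rules stay above $\lambda$.

Now sweep to $\lambda$. Every member of $T$ lands in $(\lambda-\epsilon,\lambda)$, and every other rule lands below $\lambda-\epsilon$. Finally, for large $H$, name each $s_k$ exactly $\lceil H/d_{s_k}\rceil$ times. The winner there is always $k$. The position is then $\lambda\mathbf 1+H\mathbf 1_T+O(1)$, so $\Phi=Hf(T)+O(1)>b$. This proves the claim.

To return to walks, translate $X_0$ so that its largest coordinate is zero. It then lies in the compact set
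$$\mathcal X=\{x\in[-\infty,0]^R:y_x(s)\ge-M\text{ for all }s\in C\}.$$
For $x\in\mathcal X$, the finite coordinates form a set $J$ that covers $C$. Fix a winning strategy from $x$ for each possible prescribed first move. The opponent has finitely many choices at each move, so these strategies have finite game trees.

A move at $s$ followed by a move at $\tilde s$ is carried out by the transitions $s\to s^+\to\tilde s$ if $s^+\notin C$. If $s^+\in C$, it is carried out by $s\to\tilde s$, which has the same increment because $V$ is constant on $C$. The first move is at $s_0$ if $s_0\in C$; otherwise we first go to any state of $C$. The last move ends with $s\to s^+$. Each required transition is known once the current rule has been selected, and it has conditional probability at least $\underline\pi$.

Only finitely many game positions occur. So if $X_0$ is in a small enough neighborhood of $x$ and the error is small enough, every rule selected in the walk is a legal choice of the opponent in the game. A final inequality $\Phi>b$ also carries over to the walk. Covering $\mathcal X$ by finitely many such neighborhoods yields $N_0$ and $\eta$. •

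### A.5 Positive drift and the end of part (ii)

**LEMMA 3** *There are integers $N_1\le N$ and constants $M,\eta>0$ such that every random walk of length $N$ and error at most $\eta$ satisfies*
$$\mathbf E[\Phi(X_{N_1})-\Phi(X_0)]\ge1\quad\text{if }\operatorname{osc}(X_0)>M,$$
$$\mathbf E\big[\Phi(X_N)-\Phi(X_0)+N\,1\{\text{a deviation occurs}\}\big]\ge1\quad\text{if }\operatorname{osc}(X_0)\le M.$$

PROOF: Take $\alpha=\min\{Q,\kappa/(4L+2)\}$ and the corresponding $\zeta$ of Lemma 1. All errors below are at most one.

If $\operatorname{osc}(X_0)>M:=3QN_1$, then $\operatorname{osc}(X_j)\ge\alpha N_1$ for all $j\le N_1$. For $N_1\ge1/\zeta$, the gain in $\Phi$ is at least $\kappa N_1/2$ on typical walks, and it is always at least $-LQN_1$. The first inequality follows for large $N_1$, which we now fix.

Choose $\ell_0\ge1/\zeta$ so that, from any state, with probability at least $1/2$ all initial segments of length at least $\ell_0$ are $\zeta$-typical. Put $b=\kappa+(LQ+\kappa)\ell_0$. On that event, a walk starting from $\Phi(X_0)\ge b$ satisfies
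$$\Phi(X_\ell)\ge\kappa\ell/2\quad\text{for all }\ell\text{ up to its length}.\tag{7}$$
This is clear for $\ell\le\ell_0$. Suppose $\ell>\ell_0$ and (7) holds for all $j<\ell$. Then $\operatorname{osc}(X_j)\ge\kappa j/(2L)\ge\alpha\ell$ whenever $2L\alpha\ell/\kappa\le j<\ell$. So (5) gives
$$\Phi(X_\ell)\ge b+\kappa\ell-2L\alpha\ell-\kappa-\alpha\ell\ge\kappa\ell/2.$$

Take $N_0$ and $\eta$ from Lemma 2 for these $M$ and $b$, and let $\operatorname{osc}(X_0)\le M$. Apply Lemma 2, and then (7) from the first time at which $\Phi\ge b$. With probability at least $\underline\pi^{N_0}/2$, either a deviation occurs or
$$\Phi(X_N)-\Phi(X_0)\ge\kappa(N-N_0)/2-LM.$$
On the other hand, Lemma 1 with arbitrarily small $\alpha$ shows that the negative part of $\Phi(X_N)-\Phi(X_0)$ has expectation $o(N)$, uniformly over walks. The second expectation is therefore at least a positive multiple of $N$, less $o(N)$. Take $N$ large. •

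We now return to the process (2), and apply $\Phi$ and $\operatorname{osc}$ to the $R$-coordinates of $\theta_t$. Fix a rational $\rho>0$ and a small $\epsilon>0$. Call date $t$ *good* if

1. $\|V_{\theta_t}-V\|_\infty\le\epsilon$, and $|\theta_{t,k}-z|\le\epsilon$ for all $k\in R$;
2. $\theta_{t,k}\le z-\rho$ for every $k\notin R$ that applies somewhere in $C$;
3. $\gamma_t\le\epsilon$ and $\gamma_{t+N}\ge(1-\epsilon)\gamma_t$.

During the $N$ dates starting at a good date $t$, the strengths move by $O(\epsilon)$. If $\epsilon$ is small enough, a rule of $R$ is therefore selected exactly when the state is in $C$. Thus, as long as the actions follow $h$, the vectors $X_j=(\theta_{t+j,k}/\gamma_t)_{k\in R}$ form a walk with error $O(\epsilon)$. Fix $\epsilon$ so that this error is at most $\eta$.

At the first date, if any, at which the action departs from $h$, keep the selected rule but continue the walk artificially, with transitions from $P$ and no further error. This produces a random walk. It coincides with the true process, and has no deviation, unless the true process departs from $h$.

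Define stopping times $t_1<t_2<\cdots$, with $t_1$ the starting date. If $t_i$ is not good, put $t_{i+1}=t_i+1$ and $U_i=1$. If $t_i$ is good, put $t_{i+1}=t_i+N_1$ when $\operatorname{osc}(\theta_{t_i})>M\gamma_{t_i}$, and $t_{i+1}=t_i+N$ otherwise. In both cases put
$$U_i=\frac{\Phi(\theta_{t_{i+1}})-\Phi(\theta_{t_i})}{\gamma_{t_i}}+\Gamma\,1\{a_t\ne h(s_t)\text{ for some }t_i\le t<t_{i+1}\}.$$
The first term is bounded by a constant, and so is its counterpart for the artificial walk. For a large enough constant $\Gamma$, Lemma 3 therefore shows that $U_i$ has conditional expectation at least one at date $t_i$. The $U_i$ are bounded, and $\sum_i\gamma_{t_i}=\infty$ because $t_{i+1}-t_i\le N$. The martingale strong law and (Av) give
$$\liminf_{I\to\infty}\frac{\sum_{i\le I}\gamma_{t_i}U_i}{\sum_{i\le I}\gamma_{t_i}}\ge1\quad\text{almost surely}.\tag{8}$$

Consider a run that learns a pair with our fixed tuple $(h,V,C,R)$. For some rational $\rho>0$, conditions 1 and 2 hold at all large dates. Moreover,
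$$\sum_t\gamma_t\,1\{\gamma_{t+N}<(1-\epsilon)\gamma_t\}\le\epsilon^{-1}\sum_t(\gamma_t-\gamma_{t+N})<\infty.$$
So the dates that are not good have finite total weight. Up to a bounded term, the increments of $\Phi$ in the numerator of (8) telescope, and $\Phi(\theta_t)$ is bounded. The blocks containing a departure from $h$ have frequency zero, so by (Av) they contribute $o(\sum_{i\le I}\gamma_{t_i})$. The ratio in (8) thus tends to zero. Taking the union over rational $\rho$, such runs have probability zero. This proves part (ii). •

### A.6 Part (iii)

We use long runs of one state, in the spirit of Erdős and Rényi (1970). Fix a state $s$ and let $\ell_t=\lfloor\log t/(2\log(1/\underline\pi))\rfloor$. The interval $[t/2,t]$ contains of order $t/\log t$ disjoint stretches of $\ell_t$ dates. Each is spent entirely in $s$ with conditional probability at least $t^{-1/2}$. By the Borel–Cantelli lemma, almost surely such a stretch exists for every large $t$.

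Suppose the run learns a pair $(h,\theta_\infty)$. By Proposition 3 and (G3), every number $u(s,a)-(1-\beta)V_{\theta_\infty}(s)$ is nonzero. So for large $t$, at the transitions $s\to s$ within the stretch, all updates of a given rule have the same sign and have size at least a fixed multiple of $\gamma_t$. Some rule receives at least $(\ell_t-1)/K$ of these updates. Its strength moves by at least a fixed multiple of $\gamma_t\log t$ within $[t/2,t]$. Convergence of $\theta_t$ then forces (3). •

## B A Theorem about Convergence with High Probability

The result below is a version of the differential inclusion method of Benaïm, Hofbauer and Sorin (2005) and Faure and Roth (2010). We include a proof adapted to (2). It does not use positivity of the transition probabilities.

Put
$$\delta_\theta(s,k)=u(s,r_k(s))+\beta\sum_{s'}\pi_{s,r_k(s)}(s')V_\theta(s')-V_\theta(s).$$
Let $F(\theta)$ be the set of vectors $\sum_{s,k}m(s,k)\delta_\theta(s,k)\mathbf e_k$, where $m$ is a probability distribution on $\{(s,k):k\in W_\theta(s)\}$ with
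$$\sum_km(s',k)=\sum_{s,k}m(s,k)\,\pi_{s,r_k(s)}(s')\quad\text{for all }s'.\tag{9}$$
Given $\theta^*$, let $\mathcal L$ be the set of vectors that agree with $\theta^*$ outside $J_{\theta^*}$.

**THEOREM 2** *Assume (3). Suppose there are $B,\nu>0$ such that every solution of $\dot\theta\in F(\theta)$ starting in $\mathcal L$ close enough to $\theta^*$ satisfies*
$$|\theta(\tau)-\theta^*|\le Be^{-\nu\tau}|\theta(0)-\theta^*|.$$
*Then there is $\rho>0$ with the following property. Start at date $t_0$ from a point of $\mathcal L$ within $\rho$ of $\theta^*$. With probability tending to one as $t_0\to\infty$, we have $\theta_t\to\theta^*$ and $W_{\theta_t}(s)\subseteq W_{\theta^*}(s)$ for all $s$ and all $t\ge t_0$.*

PROOF: Choose $\rho$ so that the hypothesis applies within distance $\rho$, and so that $W_\theta(s)\subseteq W_{\theta^*}(s)$ within distance $(B+1)\rho$. Choose $\tau_0>0$ with $Be^{-\nu\tau_0}\le1/4$. Divide the dates into consecutive blocks, each ending as soon as its step sizes sum to at least $\tau_0$.

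Let $\Delta_i$ be the largest absolute partial sum in block $i$, over all $s,k,s'$, of the martingale differences
$$\gamma_t\,1\{s_t=s,k_t=k\}\big(1\{s_{t+1}=s'\}-\pi_{s,r_k(s)}(s')\big).$$
If block $i$ begins at date $t$, Azuma's maximal inequality gives $\mathrm{Prob}(\Delta_i>\zeta)\le C_1\exp(-C_2\zeta^2/\gamma_t)$ for positive constants $C_1,C_2$. By (3) these bounds are summable over $t$. Hence $\Delta_i\to0$ almost surely, and for each $\zeta>0$, $\mathrm{Prob}(\sup_i\Delta_i\le\zeta)\to1$ as $t_0\to\infty$.

**Claim.** *For each $\alpha>0$ there is $\zeta>0$ with the following property. If a block starts in $\mathcal L$ at distance $r\le\rho$ from $\theta^*$, and its step sizes and $\Delta_i$ are at most $\zeta$, then it stays within $Br+\alpha$ of $\theta^*$ and ends within $r/4+\alpha$.*

Otherwise take counterexamples with $\zeta\to0$, and interpolate them on the time scale $\sum\gamma_t$. By Gronwall's inequality the paths are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly on $[0,\tau_0]$, and the indicators $1\{s_t=s,k_t=k\}$ converge weakly to functions $m_\tau(s,k)$. These vanish almost everywhere on the open set of times at which $k$ is not a winner in $s$ along the limit path.

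Since $\Delta_i\to0$, we may replace $1\{s_{t+1}=s'\}$ by its conditional probability in the limit. For the terms with coefficient $V_{\theta_t}(s')$ this follows by summation by parts. Since $\gamma_t$ is monotone, the partial sums of $\gamma_t(1\{s_{t+1}=s'\}-1\{s_t=s'\})$ are at most $2\zeta$ in absolute value. So $m_\tau$ satisfies (9) for almost every $\tau$, and the limit path solves $\dot\theta\in F(\theta)$. This contradicts the hypothesis and proves the claim.

Apply the claim with $\alpha=\rho/2$. With probability tending to one, every block starts within $\rho$ of $\theta^*$ and stays within $(B+1)\rho$. In particular the process remains in $\mathcal L$. On this event, since $\Delta_i\to0$, the claim applies with any $\alpha>0$ to all sufficiently late blocks. Hence $\theta_t\to\theta^*$. •
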